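\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\begin{document}
\title{Optimal distribution-free approximations for smoothed sign and signed rank tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maesono, Moriyama and Lu introduced kernel smoothed sign and Wilcoxon signed rank tests, and gave Edgeworth expansions that are free of the underlying density and have remainder $o(n^{-1})$. We determine the best accuracy of any continuous distribution-free approximation, for bounded kernels of compact support. For the smoothed Wilcoxon test, an explicit quartic kernel and a bandwidth of order $n^{-2}\log n$ give the remainder $O(n^{-6}\log n)$, and no other kernel, bandwidth or approximation gives a smaller order. The best order for an individual kernel is $n^{-3}\log n$, $n^{-4}(\log n)^2$ or $n^{-6}\log n$, according to which of two kernel moments vanish. For the smoothed sign test the best order is $n^{-2}\log n$. Three bounded derivatives of the density suffice.
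\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f(x-\theta)$, where $f$ is even and otherwise unknown, and let $H_0:\theta=0$ be tested against $H_1:\theta>0$. The sign statistic and the Wilcoxon signed rank statistic,
$$S=\sum_{i=1}^nI(X_i\ge0),\qquad W=\sum_{1\le i\le j\le n}I(X_i+X_j\ge0),$$
have null distributions that are free of $f$. These distributions have atoms of order $n^{-1/2}$ and $n^{-3/2}$, so no continuous function approximates them more closely, and the $p$-values are step functions of the data. Brown et al.~\cite{BHY} removed the steps of the sign test by smoothing the median. Maesono et al.~\cite{MML} took an even kernel $k$, its integral $K(t)=\int_{-\infty}^tk(u)du$ and a bandwidth $h=h_n\to0$, and introduced
$$\widetilde S=\sum_{i=1}^nK\Bigl(\frac{X_i}{h}\Bigr),\qquad \widetilde W=\sum_{1\le i\le j\le n}K\Bigl(\frac{X_i+X_j}{2h}\Bigr).$$
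These tests keep the Pitman efficiencies of $S$ and $W$, but their null distributions depend on $f$. The main results of \cite{MML} are Edgeworth expansions that do not involve $f$ and have remainder $o(n^{-1})$. The one for $\widetilde W$ assumes a fourth order kernel, $h=o(n^{-1/4})$ and a bounded fifth derivative of $f$.

The expansion for $\widetilde S$ in \cite{MML} rests on work of Garc\'{i}a-Soid\'{a}n et al.~\cite{GGP} and Huang \& Maesono~\cite{HM} on kernel distribution estimators. The one for $\widetilde W$ rests on the theorem of Bickel et al.~\cite{BGZ} for $U$-statistics, whose remainder is also $o(n^{-1})$. Bloznelis \& G\"otze~\cite{BG} have since obtained $O(n^{-1-\nu})$, with a small $\nu>0$, for general symmetric statistics. Cattaneo et al.~\cite{CFJM} gave low order expansions for $U$-statistics whose kernel varies with $n$, and Moriyama \& Maesono~\cite{MM} obtained the error $o(n^{-1/2})$ for a smoothed two-sample rank sum test. Expansions for the unsmoothed $W$ are classical (see Fellingham \& Stoker~\cite{FS}, Albers et al.~\cite{ABZ} and Pr\'a\v{s}kov\'a~\cite{Pr}). We know of no earlier work that identifies the order at which $f$ must enter the null distribution of $\widetilde W$.

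In this paper we find that order. By a distribution-free approximation we mean any continuous function that may depend on $n$, $k$ and $h$, but not on $f$. As in \cite{MML}, write
$$A_{i,j}=\int K^i(u)k(u)u^jdu .$$
Table \ref{tab1} gives the smallest uniform error that such an approximation can have, after the bandwidth has been optimized. Each entry is both an upper and a lower bound, and the three rows cover all bounded even kernels of compact support. For $\widetilde S$ the best order over all these kernels is $n^{-2}\log n$.

\begin{table}[ht]
\caption{Best order of a distribution-free approximation for $\widetilde W$\label{tab1}}
\begin{center}
\begin{tabular}{l|c}\hline
kernel&error\\\hline
$A_{1,1}\ne0$ (this includes every $k\ge0$)&$n^{-3}\log n$\\
$A_{1,1}=0$, $A_{0,2}\ne0$&$n^{-4}(\log n)^2$\\
$A_{1,1}=A_{0,2}=0$&$n^{-6}\log n$\\\hline
\end{tabular}
\end{center}
\end{table}

The last row comes from two opposing requirements. About $n^2h$ terms of $W$ are changed by the smoothing, and this number must be at least of order $\log n$ to make the atoms negligible. On the other hand, the kernel cannot cancel the effect of these terms on the second and the fourth cumulant at the same time, so a dependence on $f$ of order $h/n^4$ always remains.

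Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, $H_j=(-1)^j\phi^{(j)}/\phi$ are the Hermite polynomials, and $P_f$ is the probability under $H_0$.\\

\noindent
{\bf Remark 1} In Theorems 3 and 9 of the arXiv version of \cite{MML}, the term $n^{-1}\phi H_3$ has the coefficients $-1/24$ and $-7/20$ (the factor $n^{-1}\phi$ is not printed in Theorem 9). The standardized fourth cumulants of $S$ and $W$ are $-2/n$ and $-18/(5n)+O(n^{-2})$, and the theorems below show that the coefficients should be $1/12$ and $3/20$. Our proofs do not use the results of \cite{MML}.\\

Section 2 treats $\widetilde S$, where the argument is short. Section 3 contains the main results, which concern $\widetilde W$. Section 4 compares the corrected coefficients with published simulations. All proofs are in the Appendices.

\section{Asymptotic properties of the smoothed sign test}

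We use the following conditions.
\begin{itemize}
\item[(K)] $k$ is bounded, measurable and even, vanishes outside $[-1,1]$, and $\int k=1$.
\item[(F)] $f$ is an even density, and $f,f',f'',f'''$ are bounded and continuous.
\end{itemize}
By the Landau--Kolmogorov inequality, applied to the distribution function $F$, an even density with a bounded fifth derivative satisfies (F).

Put $g=2K-1$. Under (K) this function is odd and Lipschitz, and $g(u)=\sgn u$ for $|u|\ge1$. Integration by parts gives
\begin{equation}\label{ident}
\int(1-g^2)=8A_{1,1},\quad\int u^2(1-g^2)=\tfrac83A_{1,3},\quad\int u(\sgn u-g)=A_{0,2}.
\end{equation}
Each of these integrals can vanish. In contrast,
$$\beta=\int\{1-g^2(u)\}^2du$$
is positive for every kernel, and it is this constant that limits the accuracy.

\begin{theorem}\label{thS}
Assume {\rm(K)}, {\rm(F)} and $f(0)>0$. There are constants $c_0$ and $C$, depending on $f$ and $k$, such that for all large $n$ and $c_0n^{-1}\log n\le h\le n^{-1/4}$,
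\begin{multline*}
\sup_x\Bigl|P_f\Bigl(\frac{2\widetilde S-n}{\sqrt n}\le x\Bigr)-\Phi(x)-\frac{2-\beta f(0)h}{24n}\phi(x)H_3(x)\Bigr|\\
\le C\bigl(|A_{1,1}|h+|A_{1,3}|h^3+h^4+n^{-2}\bigr).
\end{multline*}
\end{theorem}

If $A_{1,1}=0$ and $h=c_0n^{-1}\log n$, the approximation $\Phi+\phi H_3/(12n)$ therefore has error $O(n^{-2}\log n)$. This order cannot be improved.

\begin{theorem}\label{thSlow}
There are two densities $f_1,f_2$, satisfying {\rm(F)} and positive at the origin, with the following property. For each kernel satisfying {\rm(K)} there is $c>0$ such that, for all large $n$, all $0<h\le1$ and every continuous function $G$,
$$\max_{J=1,2}\sup_x\bigl|P_{f_J}(\widetilde S\le x)-G(x)\bigr|\ge cn^{-2}\log n .$$
\end{theorem}

\section{Smoothed Wilcoxon signed rank test}

Let
$$\sigma_n^2=\frac{n(n+1)(2n+1)}6,\qquad \widetilde Z=\frac{2\widetilde W-n(n+1)/2}{\sigma_n}.$$
Under $H_0$, the variable $2W-n(n+1)/2$ is distributed as $\sum_{j=1}^nj\epsilon_j$, where the $\epsilon_j$ are independent symmetric signs. Its standardized cumulants are
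$$\lambda_r^0=\gamma_r\sigma_n^{-r}\sum_{j=1}^nj^r,\qquad\text{where}\quad\log\cosh z=\sum_r\frac{\gamma_rz^r}{r!}.$$
In particular $\gamma_4,\gamma_6,\dots,\gamma_{12}$ are $-2$, $16$, $-272$, $7936$, $-353792$. The formal Edgeworth series through order $n^{-(s-1)}$ is
\begin{equation}\label{Q}
Q_{n,s}(x)=\Phi(x)-\phi(x)\sum H_{4m_2+\dots+2sm_s-1}(x)\prod_{j=2}^s\frac1{m_j!}\Bigl(\frac{\lambda^0_{2j}}{(2j)!}\Bigr)^{m_j},
\end{equation}
where the sum is over integers $m_j\ge0$ with $1\le\sum_j(j-1)m_j\le s-1$. We write $Q_n=Q_{n,6}$. This function involves none of $f$, $k$ and $h$, and $Q_n=\Phi+3\phi H_3/(20n)+O(n^{-2})$.

\begin{theorem}\label{thW}
Assume {\rm(K)} and {\rm(F)}. There are constants $c_0$ and $C$, depending on $f$ and $k$, such that for all large $n$ and $c_0n^{-2}\log n\le h\le n^{-1/4}$,
$$\sup_x\Bigl|P_f(\widetilde Z\le x)-Q_n(x)+\frac{3\beta h}{8n^4}\Bigl(\int f^2\Bigr)\phi(x)H_3(x)\Bigr|\le C(\varepsilon_n+n^{-6}),$$
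where
$$\varepsilon_n=|A_{1,1}|\frac hn+|A_{0,2}|h^2+h^4+\frac{h^3}n+\frac h{n^5}.$$
In particular, if $A_{1,1}=A_{0,2}=0$ and $h=c_0n^{-2}\log n$, then
\begin{equation}\label{main}
\sup_x\bigl|P_f(\widetilde Z\le x)-Q_n(x)\bigr|=O(n^{-6}\log n).
\end{equation}
\end{theorem}

When $A_{1,1}=A_{0,2}=0$ and $h=o(n^{-3/2})$, the bound is $o(h/n^4)$. The theorem then identifies the leading term through which $f$ enters the null distribution.\\

\noindent
{\bf Remark 2} Kernels with $A_{1,1}=A_{0,2}=0$ exist. Let $L_j$ be the Legendre polynomials, and put $k=g'/2$ on $[-1,1]$, where
$$g=\frac32L_1+b_3L_3+b_5L_5,\qquad b_3=-\frac{7+\sqrt{1309}}{36},\quad b_5=\frac{\sqrt{1309}-11}{36}.$$
Since $b_3+b_5=-1/2$, we have $g(1)=1$, so (K) holds. Since $b_3^2/7+b_5^2/11=1/4$, orthogonality gives $\int_{-1}^1g^2=2$ and $\int_{-1}^1ug=1$. By (\ref{ident}), $A_{1,1}=A_{0,2}=0$. This quartic kernel attains the best order for both tests.\\

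Let $r_n(k)$ be the entry of Table \ref{tab1} that belongs to $k$. With $h=c_0n^{-2}\log n$, Theorem \ref{thW} shows that $Q_n$ has error $O(r_n(k))$ in all three cases. The converse already holds for five fixed densities.

\begin{theorem}\label{thWlow}
There are five even, compactly supported $C^\infty$ densities $f_1,\dots,f_5$ with the following property. For each kernel satisfying {\rm(K)} there are $c,h_0>0$ such that, for all large $n$, all $0<h\le h_0$ and every continuous function $G$,
$$\max_{1\le J\le5}\sup_x\bigl|P_{f_J}(\widetilde W\le x)-G(x)\bigr|\ge c\,r_n(k)\ge cn^{-6}\log n .$$
\end{theorem}

Condition (K) holds for the kernels used in the simulations of \cite{MML}, but the theorems there do not require it. Without (K) we have not determined the best order. The following weaker bound is still $o(n^{-1})$ whenever $h=o(n^{-1/4})$, so it contains the corrected form of Theorem 9 of \cite{MML}.

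\begin{theorem}\label{thgen}
Assume {\rm(F)}, and let $k$ be even with $\int k=1$, $\int(1+u^4)|k|<\infty$ and $A_{0,2}=0$. Uniformly in $0<h\le n^{-1/4}$,
$$\sup_x\Bigl|P_f(\widetilde Z\le x)-\Phi(x)-\frac3{20n}\phi(x)H_3(x)\Bigr|=O\Bigl(h^4+\frac hn+n^{-7/5}\Bigr).$$
\end{theorem}

To apply (\ref{main}), choose $q_\alpha$ with $Q_n(q_\alpha)=\alpha$. The test that rejects $H_0$ when $\widetilde Z>q_{1-\alpha}$ has size $\alpha+O(n^{-6}\log n)$, and its approximate $p$-value $1-Q_n(\widetilde Z)$ is continuous in the data. If $\widetilde Z(\theta)$ is computed from the $X_i-\theta$, then $\{\theta:|\widetilde Z(\theta)|\le q_{1-\alpha/2}\}$ has coverage probability $1-\alpha+O(n^{-6}\log n)$. This set need not be an interval, since $K$ is not monotone. The Pitman efficiency is that of $W$, because $E_\theta|\widetilde W-W|=O(n^2h)=o(\sigma_n)$ uniformly in $\theta$.\\

\noindent
{\bf Remark 3} The constant $c_0$ depends on $f$, for example through its scale. The choice $h=\omega_nn^{-2}\log n$, with $\omega_n\to\infty$ arbitrarily slowly, needs no knowledge of $f$ and costs the factor $\omega_n$ in (\ref{main}). The lower bounds concern deterministic bandwidths and approximations. They do not apply to randomized tests or to tests calibrated by flipping signs.

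\section{Numerical comparison}

We have run no new simulations. Table \ref{tab2} reproduces, from Tables 5 and 4 of \cite{MML}, the simulated probabilities that the standardized statistics exceed the upper 1\% normal point for normal data, together with the approximations printed there. The simulation standard error is about $0.0003$. The last column uses the coefficients of Remark 1.

\begin{table}[ht]
\caption{Upper tail probabilities at the 1\% normal point\label{tab2}}
\begin{center}
\begin{tabular}{c|c|ccc}\hline
&$n$&simulated&printed in \cite{MML}&corrected\\\hline
$\widetilde S$&30&0.00842&0.01021&0.00958\\
&50&0.00920&0.01012&0.00975\\
&100&0.00962&0.01006&0.00988\\\hline
$\widetilde W$&30&0.00847&0.01123&0.00925\\
&50&0.00918&0.01074&0.00955\\
&100&0.00953&0.01037&0.00978\\\hline
\end{tabular}
\end{center}
\end{table}

In every row the corrected term moves the normal value $0.01$ towards the simulated one. At the 5\% point this term is smaller than the simulation error. These data were produced with the much larger bandwidth $n^{-1/3}/\log n$, and with the Epanechnikov kernel for $\widetilde W$. They illustrate only the sign of the $n^{-1}$ term, and not the rates in Table \ref{tab1}.

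\section{Appendices}

All expectations are under $H_0$, and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, $h$ or $t$. Put $g_0=\sgn$ and
\begin{equation}\label{conv}
g_h(z)=g\Bigl(\frac z{2h}\Bigr)=\int\sgn(z-2hu)k(u)du,\qquad T_h=\sum_{i\le j}g_h(X_i+X_j).
\end{equation}
Then $\widetilde Z=T_h/\sigma_n$, and $T_0=2W-n(n+1)/2$ almost surely. These variables are symmetric, so their odd cumulants vanish. We write $\kappa_r$ for the $r$th cumulant.

We use the following theorem of F\'eray et al.~\cite{FMN}. Suppose that $N$ random variables, bounded in absolute value by $B$, are indexed by the vertices of a graph whose degrees are less than $D$. Suppose also that any two disjoint subfamilies with no edge between them are independent. Then the $r$th cumulant of the sum is at most $2^{r-1}r^{r-2}ND^{r-1}B^r$ in absolute value. For $T_h$ we take $N\le n^2$ and $D=2n$, and for the sign statistics $N=n$ and $D=1$. Hence the cumulants $\lambda_r$ of $T_h/\sigma_n$ $(h\ge0)$, $(2\widetilde S-n)/\sqrt n$ and $(2S-n)/\sqrt n$ satisfy
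\begin{equation}\label{cum}
|\lambda_r|\le r!\,C_1^r\,n^{1-r/2}\qquad(r\ge2),
\end{equation}
where $C_1$ depends only on $\sup|g|$.

We also note that under (K), for continuous $\zeta\ge0$,
\begin{equation}\label{push}
2\sup|k|\int_{-1}^1\zeta(g(u))du\ge\int_{-1}^1\zeta(g(u))g'(u)du=\int_{-1}^1\zeta(v)dv .
\end{equation}

The first lemma passes from cumulants to distribution functions and back.

\begin{lemma}\label{lemcomp}
Let $Z,Z^0$ be bounded symmetric variables whose cumulants $\lambda_r,\lambda_r^0$ satisfy {\rm(\ref{cum})}.

{\rm(i)} Fix $s\ge2$, let $\lambda_2^0=1$, and define $Q_{n,s}$ by {\rm(\ref{Q})}. Suppose that $|\lambda_4-\lambda_4^0-\tau|\le\varepsilon$, and that $|\lambda_r-\lambda_r^0|\le\varepsilon$ for all other $r\le2s$, where $|\tau|\le1$ and $\varepsilon\le1/4$. There is $\delta\in(0,1)$, depending only on $C_1$, such that for $M\ge\sqrt n$,
\begin{multline*}
\sup_x\Bigl|P(Z\le x)-Q_{n,s}(x)+\frac\tau{24}\phi(x)H_3(x)\Bigr|\\
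\le C\Bigl(\varepsilon+\frac{|\tau|}n+n^{-s}+\frac1M+\int_{\delta\sqrt n}^M|Ee^{itZ}|\frac{dt}t\Bigr).
\end{multline*}

{\rm(ii)} If $d=\sup_x|P(Z\le x)-P(Z^0\le x)|$, then
$$|\lambda_2-\lambda_2^0|+|\lambda_4-\lambda_4^0|\le C(d+n^{-7}).$$
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lemcomp}} By (\ref{cum}), the cumulant series converge for $|t|<\sqrt n/C_1$, and by analyticity their exponentials are the characteristic functions there. Write these as $e^{-t^2/2+\Lambda(t)}$ and $e^{-t^2/2+\Lambda^0(t)}$, with $\Lambda,\Lambda^0$ real.

(i) Let $\pi(t)$ stand for functions of the form $Ct^2(1+t^2)^C$. If $\delta$ is small and $|t|\le\delta\sqrt n$, summing geometric series gives
$$|\Lambda|,|\Lambda^0|\le\min\{t^2/4,(\varepsilon+n^{-1})\pi(t)\},\qquad|\Lambda-\Lambda^0-\tau t^4/24|\le(\varepsilon+n^{-s})\pi(t).$$
By the mean value theorem,
$$|e^\Lambda-e^{\Lambda^0}-\tau t^4/24|\le(\varepsilon+|\tau|/n+n^{-s})\pi(t)e^{t^2/4}.$$
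For $0\le v\le1$ put $\Lambda_v^0=\sum_{j\ge2}v^{j-1}\lambda_{2j}^0(it)^{2j}/(2j)!$. Then $|\Lambda_v^0|\le t^2/4$, and $|\partial_v^l\Lambda_v^0|\le Ct^{2l+2}n^{-l}$ for $1\le l\le s$. So $e^{\Lambda^0}$ differs by at most $n^{-s}\pi(t)e^{t^2/4}$ from the Taylor polynomial of degree $s-1$ of $v\mapsto e^{\Lambda_v^0}$ about $0$, evaluated at $v=1$. This polynomial times $e^{-t^2/2}$ is the Fourier--Stieltjes transform of $Q_{n,s}$, while $t^4e^{-t^2/2}$ is that of $-\phi H_3$. The approximating function has a bounded derivative, and the part $|t|\ge\delta\sqrt n$ of its transform contributes an exponentially small amount. Esseen's smoothing inequality (\cite{Fe}, Section XVI.3) proves (i).

(ii) Let $\Pi(t)=\sum_{r\le14}(\lambda_r-\lambda_r^0)(it)^r/r!$, which is a real polynomial, and let $\|\Pi\|$ be its largest coefficient in absolute value. On $[-1,1]$ the mean value theorem gives
$$Ee^{itZ}-Ee^{itZ^0}=w(t)\{\Pi(t)+O(n^{-7})\},\qquad c\le w(t)\le C.$$
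Fix a nonzero $C^\infty$ function $\omega\ge0$ supported on $[-1,1]$, and put $\psi(x)=\int e^{itx}\Pi(t)\omega(t)dt$. Then $\int|\psi'|\le C\|\Pi\|$, and integration by parts gives
$$c\|\Pi\|^2-Cn^{-7}\|\Pi\|\le|E\psi(Z)-E\psi(Z^0)|\le Cd\|\Pi\|.$$
This proves (ii). \hfill$\square$\\

\noindent
{\bf Proof of Theorem \ref{thS}} The variable $2\widetilde S-n$ is a sum of $n$ independent copies of $\xi=g(X_1/h)$. By (\ref{ident}) and Taylor's formula for $f(hu)$,
\begin{equation}\label{ab}
\begin{aligned}
a&:=E(\xi^2-1)=O(|A_{1,1}|h+|A_{1,3}|h^3+h^4),\\
b&:=E(\xi^2-1)^2=\beta f(0)h+O(h^3).
\end{aligned}
\end{equation}
The cumulants of $(2\widetilde S-n)/\sqrt n$ satisfy
\begin{equation}\label{signcum}
\lambda_2=1+a,\qquad n\lambda_4=-2+b-4a-3a^2 .
\end{equation}
For $\delta\le|t|\le1$ we have $|Ee^{it\xi}|\le\cos\delta+Ch\le1-c$. For $|t|\ge1$, the condition $f(0)>0$ and (\ref{push}) give
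$$1-|E\cos t\xi|\ge\tfrac12E\sin^2t\xi\ge ch\int_{-1}^1\sin^2(tv)dv\ge ch/2 .$$
(Bounds of this type are due to Hall~\cite{Ha} and Chen \& Hall~\cite{CH}.) If $c_0$ is large, it follows that $|Ee^{it\xi}|^n\le n^{-3}$ for $|t|\ge\delta$. Apply Lemma \ref{lemcomp}(i) with $Z^0=(2S-n)/\sqrt n$, $s=2$, $\tau=\beta f(0)h/n$ and $M=n^2$, and use $h^3/n\le h^6+n^{-2}$. \hfill$\square$\\

\noindent
{\bf Proof of Theorem \ref{thSlow}} Choose densities satisfying (F) with $f_J=J/8$ on $[-1,1]$, and let $d$ be the maximum in the theorem. With probability at least $(1-h/2)^n\ge e^{-nh}$ we have $\widetilde S=S$, so $\widetilde S$ has an atom of mass at least $e^{-nh}/(n+1)$. Since $G$ is continuous, $d$ is at least half of this mass. This settles the case $nh\le\frac12\log n$.

Let $a$ and $b=\beta h/8$ be the quantities in (\ref{ab}) for $f_1$. For $f_2$ they are $2a$ and $2b$. The two distribution functions differ by at most $2d$, so (\ref{signcum}) and Lemma \ref{lemcomp}(ii) give
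$$|a|+n^{-1}|b-4a-9a^2|\le C(d+n^{-7}).$$
As $a$ is bounded, $d+n^{-7}\ge ch/n$. This settles the case $nh>\frac12\log n$. \hfill$\square$\\

Theorem \ref{thW} needs a bound for the characteristic function of $T_h$ and a precise comparison of the cumulants of $T_h$ and $T_0$. In the next proof, Step 1 adapts an idea of Albers et al.~\cite{ABZ} to smoothed ranks, and Step 2 uses a symmetrization that goes back to G\"otze~\cite{Go}.

\begin{lemma}\label{lemcf}
Assume {\rm(K)} and {\rm(F)}, and fix $\delta>0$. For $0<h\le n^{-1/4}$,
$$|Ee^{itT_h}|\le\begin{cases}\exp(-cn^{1/20}),&\delta/n\le|t|\le1,\\ \exp\{-c\min(n^2h,h^{-1})\},&|t|\ge1.\end{cases}$$
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lemcf}} Write $X_i=\epsilon_iY_i$ with $Y_i=|X_i|$. The signs $\epsilon_i$ are independent of each other and of the $Y_i$. Fix a compact interval $I\subset(0,\infty)$ of positive length on which $f\ge c$.

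{\it Step 1: $\delta/n\le|t|\le n^{-1/10}$.} Put $\chi(x,y)=\{g_h(x+y)+g_h(x-y)\}/2$. Since $g_h$ is odd,
$$g_h(X_i+X_j)=\epsilon_i\chi(Y_i,Y_j)+\epsilon_j\chi(Y_j,Y_i).$$
Hence $T_h=\sum_i\epsilon_i\rho_i$, where $\rho_i=\chi(Y_i,Y_i)+\rho(Y_i)$ and $\rho(y)=\sum_j\chi(y,Y_j)$. It follows that
\begin{equation}\label{cos}
|Ee^{itT_h}|\le E\prod_i|\cos t\rho_i|\le E\exp\Bigl(-\frac12\sum_i\sin^2t\rho_i\Bigr).
\end{equation}
By (\ref{conv}), $\rho(y)=\int\rho^0(y-2hu)k(u)du$, where
$$\rho^0(y)=\frac12\sum_j\{\sgn(y+Y_j)+\sgn(y-Y_j)\}.$$

Divide $[0,\infty)$ into $\lceil n^{19/20}\rceil$ intervals of equal probability for $Y_1$. By Chernoff's bound, outside an event of probability $\exp(-cn^{1/20})$, each of them contains between $n^{1/20}/2$ and $2n^{1/20}$ of the $Y_j$. Suppose this is so. Since $f$ is bounded,
$$|\rho^0(y)-\rho^0(y')|\le C(n|y-y'|+n^{1/20})\qquad\text{for all real }y,y'.$$
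The same bound then holds for $\rho$, and $\sup|\rho-\rho^0|\le C(nh+n^{1/20})=o(n)$. Since $f\ge c$ on $I$, this interval contains at least $cn$ of the $Y_i$, with consecutive gaps at most $Cn^{-19/20}$.

List the $\rho_i$ with $Y_i\in I$ in the order of the $Y_i$. By the preceding bounds, they change by at most $\Delta=Cn^{1/20}$ at each step and by at least $cn$ in total. So there are $m\ge cn/\Delta$ adjacent disjoint intervals of length $2\Delta$, each containing some $\rho_i$. Their union has length at least $cn$ and $|t|\ge\delta/n$, so the average of $v\mapsto\sin^2tv$ over the union is at least $c$. On each interval this function varies by at most $2\Delta|t|=o(1)$. Thus $\sum_i\sin^2t\rho_i\ge cm$, and (\ref{cos}) gives the claim in this range.

{\it Step 2: $|t|\ge n^{-1/10}$.} Let $8h\le w\le8n^{-1/4}$. Place at least $c/w$ cells of length $w$ in $I$, separated by gaps of length $w$. Call a cell occupied if it contains at least two of the $Y_i$, and mark the two observations of smallest index in each occupied cell. Condition on the cell, if any, to which each $Y_i$ belongs, and on all unmarked observations. The marked observations are then independent.

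If $X_i,X_j$ are marked in different cells, then $g_h(X_i+X_j)$ is the sign of the one in the higher cell. So, conditionally, $T_h$ is a constant plus a sum of independent terms, one for each occupied cell. The term of the cell $[y,y+w]$ has the form
$$g_h(U+V)+\psi(U)+\psi(V),$$
where $\psi$ is a nonrandom real function, and $U,V$ are independent with the law of $X_1$ given $|X_1|\in[y,y+w]$. This law has density at least $c/w$ on its support. Let $U',V'$ be independent copies. Two applications of the Cauchy--Schwarz inequality bound the fourth power of the modulus of the characteristic function of this term by $E\cos tD$, where
$$D=g_h(U+V)-g_h(U'+V)-g_h(U+V')+g_h(U'+V').$$
On the event $\mathcal A=\{U',V'\ge y+3w/4;\ |U|,|V|\le y+w/2\}$ we have $D=g_h(U+V)-1$.

For $n^{-1/10}\le|t|\le1$ take $w=8n^{-1/4}$. The event $\mathcal A\cap\{U,V<0\}$ has probability at least $c$, and $D=-2$ on it. So $1-E\cos tD\ge\eta$ with $\eta=cn^{-1/5}$.

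For $|t|\ge1$ take $w=8h$. Restricted to $\mathcal A\cap\{U>0>V\}$, the law of $(U+V)/(2h)$ has density at least $c$ on $[-1,1]$. By (\ref{push}),
$$1-E\cos tD\ge c\int_{-1}^1\{1-\cos t(v-1)\}dv=c\Bigl(2-\frac{\sin2t}t\Bigr)\ge c,$$
and we take $\eta=c$.

In both cases $|Ee^{itT_h}|\le Ee^{-\eta\nu/4}$, where $\nu$ is the number of occupied cells. Each cell is occupied with probability at least $c\min(1,n^2w^2)$. Multinomial counts are negatively associated (Joag-Dev \& Proschan~\cite{JP}), so the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Therefore
$$Ee^{-\eta\nu/4}\le\exp\{-c\eta\min(w^{-1},n^2w)\},$$
which gives both bounds. \hfill$\square$\\

For a multigraph $\Gamma$ on $\{1,\dots,m\}$, with loops allowed, let
$$\mu_\Gamma(h)=E\prod_{\{i,j\}\in\Gamma}g_h(X_i+X_j),$$
where edges are counted with multiplicity.

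\begin{lemma}\label{lemgraph}
Assume {\rm(K)} and {\rm(F)}, let $0<h\le1$, and let $\Gamma$ be connected.

{\rm(i)} If $\Gamma$ has $m-1$ edges, then $\mu_\Gamma(h)-\mu_\Gamma(0)=O(\eta_0)$, where $\eta_0=|A_{0,2}|h^2+h^4$.

{\rm(ii)} If $\Gamma$ has $m$ edges, then $\mu_\Gamma(h)-\mu_\Gamma(0)=O(\eta_1)$, where $\eta_1=|A_{1,1}|h+|A_{0,2}|h^2+h^3$.
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lemgraph}} Let $\|q\|_j$ be the largest of the essential suprema of $|q|,\dots,|q^{(j)}|$, with derivatives in the weak sense. Define
$$\mathcal L_hq(x)=\int g_h(x+y)q(y)f(y)dy .$$
We have $(\mathcal L_0q)'(x)=2q(-x)f(x)$ and $\mathcal L_hq(x)=\int\mathcal L_0q(x-2hu)k(u)du$. Hence, uniformly in $h\ge0$,
\begin{equation}\label{gain}
\|\mathcal L_hq\|_{j+1}\le C\|q\|_j\qquad(0\le j\le3).
\end{equation}
Moreover,
$$(\mathcal L_h-\mathcal L_0)q(x)=2h\int_{-1}^1\{g(u)-\sgn u\}(qf)(-x+2hu)du .$$
The factor in braces is odd, so (\ref{ident}) and Taylor's formula give
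\begin{equation}\label{swap}
|(\mathcal L_h-\mathcal L_0)q(x)|\le C\|q\|_j(|A_{0,2}|h^2+h^{j+1})\qquad(1\le j\le3).
\end{equation}
Here the norm is needed only on $[-x-2h,-x+2h]$.

We prove the lemma with additional factors $q_i(X_i)$ inside the expectation, where the $q_i$ do not depend on $h$ and $\|q_i\|_3\le C$. Integrating out a leaf $i$ with neighbour $j$ produces the factor $\mathcal L_hq_i(X_j)$. By (\ref{swap}) we may replace it by $\mathcal L_0q_i(X_j)$ at the cost $O(\eta_0)$, and by (\ref{gain}) we may absorb this into $q_j$. Repeating the operation proves (i). It also reduces (ii) to the case where $\Gamma$ is a cycle on $1,\dots,m$.

If $m=1$, the expectation is $\mathcal L_{h/2}q_1(0)$, and (\ref{swap}) applies.

If $m=2$, the difference is $2h\int(g^2(u)-1)\zeta(2hu)du$, where the convolution $\zeta=(q_1f)*(q_2f)$ has $\|\zeta\|_2\le C$. Since $g^2-1$ is even, this is $O(|A_{1,1}|h+h^3)$.

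If $m\ge3$, we replace $g_h$ by $g_0$ on one edge at a time. After relabelling, the edge is $\{1,2\}$, and each other edge carries $g_h$ or $g_0$. Fix $X_1=x$ and integrate out $X_m,\dots,X_3$. This gives a function $\zeta_x(X_2)$, and the cost of the replacement is
$$\int q_1(x)f(x)\,[(\mathcal L_h-\mathcal L_0)(q_2\zeta_x)](x)\,dx .$$
The function $\zeta_x$ arises from a bounded function through $m-2$ operators $\mathcal L_h$ or $\mathcal L_0$, alternating with multiplications by the $q_i$. For $m\ge4$, (\ref{gain}) gives $\|\zeta_x\|_2\le C$, so the cost is $O(\eta_1)$ by (\ref{swap}).

For $m=3$, (\ref{gain}) gives only $\|\zeta_x\|_1\le C$. By (\ref{swap}) with $j=1$, the region $|x|\le3h$ contributes $O(h^3)$. Further, with $h',h''\in\{0,h\}$,
$$\zeta_x'(y)=2\int(q_3f)(2h'u-y)\,g_{h''}(x-y+2h'u)\,k(u)du .$$
If $|x|>3h$ and $|y+x|\le2h$, then $|x-y|>4h$, and the factor $g_{h''}$ is constantly $\sgn x$. So $\|\zeta_x\|_2\le C$ on the interval needed in (\ref{swap}), and the region $|x|>3h$ contributes $O(\eta_1)$. \hfill$\square$

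\begin{lemma}\label{lemcum}
Assume {\rm(K)} and {\rm(F)}, and let $0<h\le1$. Let $\lambda_r$ be the cumulants of $\widetilde Z$, and put $\tau=9\beta hn^{-4}\int f^2$. Then $\lambda_4-\lambda_4^0=\tau+O(\varepsilon_n)$, and $\lambda_r-\lambda_r^0=O(\varepsilon_n)$ for every fixed $r\ne4$.
\end{lemma}

\noindent
{\bf Proof of Lemma \ref{lemcum}} {\it Step 1: the first order in $h$.} Fix $m$, and let $\Psi_h$ be a fixed polynomial in the entries $g_h(X_i+X_j)$, $1\le i\le j\le m$. We show that $E\Psi_h-E\Psi_0$ is a constant times $h$, plus $O(h^2)$.

Call an entry close if $|X_i+X_j|\le2h$. Only close entries are changed by the smoothing. Two distinct entries are both close with probability $O(h^2)$, because one of them involves an observation that the other does not. Up to $O(h^2)$, the difference $E\Psi_h-E\Psi_0$ is therefore the sum of the expected effects of smoothing one entry only.

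For the entry $(1,2)$ substitute $X_1=x$ and $X_2=-x+2hu$, with $|u|\le1$. The remaining signs are those obtained with $X_2=-x$, unless $|x|\le2h$ or $|X_j-x|\le2h$ for some $j\ge3$. Also $f(-x+2hu)=f(x)+O(h)$. Thus the expected effect is
\begin{equation}\label{first}
2h\int f^2(x)\int_{-1}^1E\{\Psi^x(g(u))-\Psi^x(\sgn u)\}du\,dx+O(h^2).
\end{equation}
Here $\Psi^x(v)$ is the value of the polynomial when the entry $(1,2)$ is $v$ and the other entries are the signs computed from $(x,-x,X_3,\dots,X_m)$. For the entry $(1,1)$ substitute $X_1=hu$. We obtain the same formula with $hf(0)$ in place of $2h\int f^2(x)\cdots dx$, and with the other signs computed from $(0,X_2,\dots,X_m)$. This proves the claim.

{\it Step 2: the derivative of the cumulants.} For fixed $n$, let $\kappa_r'$ be the right derivative of $\kappa_r(T_h)$ at $h=0$. We apply Step 1 with $m=n$ and $\Psi_h=T_h^r$.

In the sample $(x,-x,X_3,\dots,X_n)$, let the first two absolute values occupy the ranks $R_x$ and $R_x+1$. Their diagonal entries cancel, and so do their entries with observations of smaller absolute value. Given $R_x$, the entries other than $(1,2)$ thus have a sum distributed as $\sum_{j\ne R_x,R_x+1}j\epsilon_j$. For $(0,X_2,\dots,X_n)$ the corresponding sum is distributed as $\sum_{j\ge2}j\epsilon_j$. We use (\ref{first}) to differentiate $Ee^{zT_h}$ coefficientwise, and divide by $Ee^{zT_0}=\prod_j\cosh jz$. This gives the identity of power series
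\begin{multline}\label{deriv}
\sum_r\frac{\kappa_r'z^r}{r!}=B(z)\Bigl\{n(n-1)\int f^2(x)E[\sech(R_xz)\sech((R_x+1)z)]dx\\
+nf(0)\sech z\Bigr\},
\end{multline}
where, by the oddness of $g$ and (\ref{ident}),
$$B(z)=\int_{-1}^1\{\cosh(zg(u))-\cosh z\}du=-4A_{1,1}z^2+\frac{\beta-16A_{1,1}}{24}z^4+\cdots .$$
Identity (\ref{deriv}) is exact for every $n\ge2$. The expression in braces has constant term $n^2\int f^2+O(n)$, and its coefficient of $z^j$ is $O(n^{j+2})$. Hence
\begin{equation}\label{kprime}
\begin{aligned}
\kappa_4'&=\beta n^2\int f^2+O(n+|A_{1,1}|n^4),\\
\kappa_r'&=O(n^{r-2}+|A_{1,1}|n^r)\qquad(r\ge6).
\end{aligned}
\end{equation}

{\it Step 3: the remainder, uniformly in $n$.} Expand $\kappa_r(T_h)$ into joint cumulants of $r$ entries, and regard the entries as edges. A joint cumulant vanishes unless these edges form a connected multigraph. So
\begin{equation}\label{poly}
\kappa_r(T_h)=\sum_{m=1}^{r+1}\binom nmc_{r,m}(h),
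\end{equation}
where $c_{r,m}(h)$ is the sum of the joint cumulants of the connected $r$-tuples of edges with vertex set $\{1,\dots,m\}$. It does not depend on $n$, and it is a polynomial in the $\mu_\Gamma(h)$ of connected subgraphs. By Step 1,
$$c_{r,m}(h)=c_{r,m}(0)+hc_{r,m}'+O(h^2).$$
For $m=r+1$ all these subgraphs are trees, and for $m=r$ they have at most one cycle. Lemma \ref{lemgraph} gives
$$c_{r,r+1}(h)-c_{r,r+1}(0)=O(\eta_0),\qquad c_{r,r}(h)-c_{r,r}(0)=O(\eta_1).$$
In particular $c_{r,r+1}'=0$ and $hc_{r,r}'=O(\eta_1)$. Since $\kappa_r'=\sum_m\binom nmc_{r,m}'$, we get
$$\kappa_r(T_h)-\kappa_r(T_0)=h\kappa_r'+O(n^{r+1}\eta_0+n^r\eta_1+n^{r-1}h^2).$$
For $r\ge4$ divide by $\sigma_n^r$, where $\sigma_n^2=n^3/3+O(n^2)$. The claim follows from (\ref{kprime}) and $h^2/n^3\le h^3/n+h/n^5$. For $r=2$ the only term not covered by Lemma \ref{lemgraph} is $c_{2,1}(h)=Eg^2(X_1/h)$, which is $1+O(\eta_1)$ by (\ref{ab}). Hence $\lambda_2-1=O(\eta_0+\eta_1/n)=O(\varepsilon_n)$. \hfill$\square$\\

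\noindent
{\bf Proof of Theorem \ref{thW}} Apply Lemma \ref{lemcomp}(i) with $Z=\widetilde Z$, $Z^0=T_0/\sigma_n$, $s=6$ and $M=n^6$, taking $\tau$ and $\varepsilon=C\varepsilon_n$ from Lemma \ref{lemcum}. Note that $\tau/n=O(\varepsilon_n)$. Since $\sigma_n^2\le n^3$, the condition $t\ge\delta\sqrt n$ implies $t/\sigma_n\ge\delta/n$. If $c_0$ is large enough, Lemma \ref{lemcf} gives $|Ee^{it\widetilde Z}|\le n^{-7}$ for all such $t$. The integral in Lemma \ref{lemcomp}(i) is then $O(n^{-7}\log n)$. \hfill$\square$\\

\noindent
{\bf Proof of Theorem \ref{thWlow}} Fix a $C^\infty$ probability density $p$ supported on $[0,1]$. For each integer $J\ge1$ put
$$f_J(x)=\frac1{2J}\sum_{l=1}^Jp(|x|-4l).$$
Thus $X_i=\epsilon_i(4N_i+V_i)$, where $N_i$ is uniform on $\{1,\dots,J\}$, $V_i$ has density $p$, and all the variables are independent. Let $h\le h_0\le1$, let $d$ be the maximum in the theorem, and put $d'=d+n^{-7}$.

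{\it Step 1: small bandwidths.} Put $C_2=4\sup p$, and suppose that $C_2n^2h\le\frac12\log n$. We have $\widetilde W=W$ if $|V_i-V_j|>2h$ for all $i<j$. This event has probability at least
$$\prod_{i=1}^{n-1}(1-C_2ih)\ge\exp(-C_2n^2h)\ge n^{-1/2}.$$
Since $W$ takes at most $n^2$ values, $\widetilde W$ has an atom of mass at least $n^{-5/2}$. So $d\ge n^{-5/2}/2$, which is more than required.

In the remaining case $h\ge cn^{-2}\log n$, so it suffices to prove that
\begin{equation}\label{three}
d'\ge\begin{cases}ch/n^4&\text{for every kernel},\\ ch/n&\text{if }A_{1,1}\ne0,\\ ch^2&\text{if }A_{1,1}=0,\ A_{0,2}\ne0.\end{cases}
\end{equation}

{\it Step 2: the cumulants are polynomials in $1/J$.} If $N_i>N_j$, or if $\epsilon_i=\epsilon_j$, then $g_h(X_i+X_j)=\epsilon_i$. If $N_i=N_j$ and $\epsilon_i\ne\epsilon_j$, it equals $\epsilon_ig_h(V_i-V_j)$. So the conditional law of the entries given the $N_i$ depends only on the ordering of the $N_i$, ties included, and not on $J$. With $v=1/J$, a given ordering of $N_1,\dots,N_m$ with $b$ distinct values has probability
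$$\binom JbJ^{-m}=\frac{v^{m-b}}{b!}\prod_{l=1}^{b-1}(1-lv).$$
This is a polynomial in $v$ of degree $m-1$. A connected multigraph on $m$ vertices has at least $m-1$ edges, so every $\mu_\Gamma(h)$ is a polynomial in $v$ of degree at most the number of edges of $\Gamma$. Hence $\kappa_r(T_h)$ is a polynomial in $v$ of degree at most $r$. Let $\dot\kappa_r$ be its coefficient of $v$.

For $r=2,4$, Lemma \ref{lemcomp}(ii) shows that the values of this polynomial at $v=1,\frac12,\dots,\frac15$ differ from each other by $O(n^{3r/2}d')$. Lagrange interpolation at these five points gives
\begin{equation}\label{dots}
|\dot\kappa_2|\le Cn^3d',\qquad|\dot\kappa_4|\le Cn^6d' .
\end{equation}

{\it Step 3: the coefficient of $v$.} Consider $Ee^{zT_h}-Ee^{zT_0}$ as a polynomial in $v$. Orderings without ties contribute nothing, and those with $b\le n-2$ contribute multiples of $v^2$. There are $\binom n2(n-1)!$ orderings with $b=n-1$, and the probability of each has linear term $v/(n-1)!$. Over these orderings the tied pair occupies ranks $R$ and $R+1$, with $R$ uniform on $\{1,\dots,n-1\}$.

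If the tied pair has equal signs, then $T_h=T_0$. Otherwise it contributes $\pm\xi$ to $T_h$ and $\pm1$ to $T_0$, where $\xi$ is distributed as $g_h(V_1-V_2)$. The other observations contribute an independent sum distributed as $\sum_{j\ne R,R+1}j\epsilon_j$. Dividing by $Ee^{zT_0}=\prod_j\cosh jz$, which is free of $v$, we find
$$\sum_r\frac{\dot\kappa_rz^r}{r!}=\frac{n(n-1)}4E(\cosh z\xi-\cosh z)\,E[\sech(Rz)\sech((R+1)z)].$$
Since $\xi^4-1=(\xi^2-1)^2+2(\xi^2-1)$, this gives
\begin{align*}
\dot\kappa_2&=\frac{n(n-1)}4E(\xi^2-1),\\
\dot\kappa_4&=\frac{n(n-1)}4E(\xi^2-1)^2+\bigl\{2-6E[R^2+(R+1)^2]\bigr\}\dot\kappa_2 .
\end{align*}
By (\ref{dots}), $|E(\xi^2-1)|\le Cnd'$ and $E(\xi^2-1)^2\le Cn^4d'$. The density of $V_1-V_2$ is continuous and equals $\int p^2$ at the origin. So, as $h\to0$,
$$\frac{E(1-\xi^2)}{2h}\to8A_{1,1}\int p^2,\qquad\frac{E(1-\xi^2)^2}{2h}\to\beta\int p^2>0 .$$
For small $h_0$ this proves the first two lines of (\ref{three}).

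{\it Step 4: the case $A_{1,1}=0$, $A_{0,2}\ne0$.} In (\ref{poly}) with $r=2$, the terms $m\le2$ differ from their values at $h=0$ by $O(n^2\eta_1)=O(n^2h^2)$. The term $m=3$ is $n(n-1)(n-2)E\{\mathcal L_h1(X_1)\}^2$, and
\begin{equation}\label{proj}
\mathcal L_h1(x)=\int\{2F(x-2hu)-1\}k(u)du=2F(x)-1+4A_{0,2}h^2f'(x)+O(h^4).
\end{equation}
Since $\int(2F-1)f'f=-\int f^3$, we obtain
$$\kappa_2(T_h)-\sigma_n^2=-8A_{0,2}n^3h^2\int f^3+O(n^3h^4+n^2h^2).$$
Now $\int f_2^3=\frac14\int f_1^3$. For small $h_0$ and large $n$, the values of $\lambda_2$ under $f_1$ and $f_2$ therefore differ by at least $ch^2$. Lemma \ref{lemcomp}(ii) gives the last line of (\ref{three}). \hfill$\square$\\

\noindent
{\bf Proof of Theorem \ref{thgen}} The function $g$ is still bounded, so (\ref{cum}) and (\ref{poly}) hold. Since $\int|g-\sgn|\le2\int|uk(u)|du$, we have $E|(g_h-g_0)(X_i+X_j)|=O(h)$. Hence $c_{r,m}(h)-c_{r,m}(0)=O(h)$ for all $r,m$. Formula (\ref{proj}) also remains valid, and it improves this bound to $O(h^4)$ for $(r,m)=(2,3)$. Therefore
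$$\lambda_2-1=O(h^4+h/n),\qquad\lambda_4-\lambda_4^0=O(h/n).$$
Step 1 of the proof of Lemma \ref{lemcf} holds for any even kernel with $\int k=1$ and $\int(1+|u|)|k|<\infty$. The theorem now follows from Lemma \ref{lemcomp}(i) with $s=2$, $\tau=0$ and $M=\sigma_nn^{-1/10}$. \hfill$\square$

\end{document}
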